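\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{ass}{Assumption}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\opO}{\mathcal{O}}

\title{Adaptive confidence bands for the intensity of\\ randomly shifted Poisson processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the accuracy of an adaptive estimator can be certified from the data when one observes $n$ Poisson processes whose intensities are random translates of one unknown function. In a deconvolution problem, an honest confidence band cannot adapt to unknown smoothness. We show that shifted trajectories have the same minimax rate as deconvolution in the supremum norm, and that they nevertheless admit bands which are adaptive and honest over a whole Besov ball. Let $\nu$ be the degree of ill-posedness of the shifts. Adaptation to $B^s_{p,q}$ is possible if and only if $\nu>s-1/p+1$ when $p\le 2$, if and only if $\nu>3(s-1/p)+2$ when $2<p\le4$, and never when $p=\infty$. For the other indices we find the critical value of $p$, for all $\nu$ outside a sequence of intervals of length $1/2$. With Gaussian shifts, a single band adapts to every H\"older exponent above a given one. The bands use translation invariant moments of the trajectories to bound the bias. The lower bounds use intensities whose spectrum is built on a generalized Sidon set.
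\end{abstract}

\section{Introduction}

Counts recorded on several subjects often follow a common profile, up to a delay that changes from one subject to the next. Bigot, Gadat, Klein and Marteau \cite{BGKM} modelled such data by randomly shifted Poisson processes. They related the estimation of the profile to a deconvolution problem, and built a wavelet estimator whose quadratic risk adapts to unknown Besov smoothness. The error of an adaptive estimator depends on that smoothness, so it is unknown as well. We study whether one can surround the intensity by a band that has guaranteed coverage and is as narrow as if the smoothness were known.

The model is as follows. Let $\lambda\ge0$ be a $1$-periodic function, and let $\tau_1,\dots,\tau_n$ be unobserved i.i.d.\ shifts whose density $g$ is known. Given the shifts, the observations $N^1,\dots,N^n$ are independent, and $N^i$ is a Poisson process on $[0,1]$ with intensity $\lambda(\cdot-\tau_i)$. Fix $A>0$, $1\le p,q\le\infty$ and $0<\alpha<1/2$. It is convenient to index the Besov space $B^s_{p,q}$ by its H\"older exponent $\sigma=s-1/p>0$. We write $\Lambda^\sigma_p$ for the set of nonnegative functions in its ball of radius $A$.

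A band is a pair of statistics $(\hat\lambda,\hat R)$, called its center and its radius. It is \emph{honest} over $\Lambda_p^{\sigma_0}$ if
$$
\PP_\lambda\big(\|\hat\lambda-\lambda\|_\infty\le\hat R\big)\ge1-\alpha\quad\text{for all }\lambda\in\Lambda_p^{\sigma_0}.
$$
For $0<\sigma_0\le\sigma$, define the minimax radius
$$
\cR_n(\sigma_0,\sigma)=\inf_{(\hat\lambda,\hat R)\text{ honest over }\Lambda_p^{\sigma_0}}\ \ \sup_{\lambda\in\Lambda_p^\sigma}\E_\lambda\hat R .
$$
We say that one can \emph{adapt from $\sigma_0$ to $\sigma$} if $\cR_n(\sigma_0,\sigma)=\opO(\cR_n(\sigma,\sigma))$, and that \emph{adaptation to $\sigma$ is possible} if this holds for some $\sigma_0<\sigma$.

In the usual nonparametric models adaptation of this kind is impossible, by an argument of Low \cite{Low}. Adaptive bands are then obtained by removing functions from the model, under a self-similarity or a separation condition \cite{GN,HN,Bull}. Uniform rates and bands in density deconvolution are studied in \cite{LN}, and Poisson processes whose points are displaced independently of each other in \cite{Kroll}. Confidence balls in weaker norms can adapt over a limited range because the bias can be estimated \cite{RV,Carp}. The special role of even powers in the estimation of norms is known from \cite{LNS}, and repeated measurements are used in \cite{CKLN} to obtain adaptive confidence sets in matrix completion. The Gaussian counterpart of our model is the shifted curves model of \cite{BG}. It is closely related to multi-reference alignment, where higher moments are the standard tool for upper and lower bounds \cite{BRW,Abbe,ALSS}. These works on random shifts deal with point estimation. We know of no earlier study of adaptive confidence bands in such models.

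Suppose that the Fourier coefficients of $g$ decay like $|\ell|^{-\nu}$. We first prove that, for all values of the parameters,
\begin{equation}\label{eq:rho}
\cR_n(\sigma,\sigma)\asymp\rho_n(\sigma):=\Big(\frac{\log n}{n}\Big)^{\sigma/d},\qquad d=2\sigma+2\nu+1 .
\end{equation}
This is the deconvolution rate. Our main result is that Low's obstruction can nevertheless disappear. For an integer $h\ge1$, put
\begin{equation}\label{eq:crit}
\nu_h=(2h-1)\sigma+h\qquad\text{and, when }\nu\ge\nu_h,\qquad p_h=\frac{2h(2\nu+1)}{2\nu+1-2(h-1)\sigma}.
\end{equation}
Adaptation to $\sigma$ is impossible if $\nu\le\nu_1$. If $\nu_1<\nu\le\nu_2$, it is possible exactly for $p\le2$. If $\nu_h+1/2<\nu<\nu_{h+1}$ with $h\ge2$, it is possible for $p<p_h$ and impossible for $p>p_h$. Corollary \ref{cor} gives the full statement, and the undecided cases are listed after it.

The reason is that the points of one trajectory share the same shift. Tuples of $2h$ points therefore estimate the $L^{2h}$ norm of a frequency block of $\lambda$ with no deconvolution at all. When $\nu>\nu_h$, this norm can be measured at frequencies where the block itself can no longer be estimated, which yields a bound on the bias. It is essential to know which point comes from which trajectory. We show that no band computed from the pooled process $\sum_iN^i$, as the estimators of \cite{BGKM} are, can adapt.

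Section \ref{sec:lin} introduces the notation and controls linear estimators in the supremum norm. In Section \ref{sec:up} we construct the band and bound its radius. Section \ref{sec:low} contains the lower bounds.

\section{Linear estimation}\label{sec:lin}

\subsection{Inverse problem formulation}

Let $e_\ell(t)=e^{2\pi i\ell t}$ and $c_\ell(f)=\int_0^1f\bar e_\ell$. Put
$$
\gamma_\ell=\int_\R e^{-2\pi i\ell\tau}g(\tau)\,d\tau,\qquad y_\ell=\frac1n\sum_{i=1}^n\int_0^1\bar e_\ell\,dN^i ,
$$
so that $\E y_\ell=\gamma_\ell c_\ell(\lambda)$. We always work under one of the following assumptions.

\begin{ass}\label{ass:pol}
For some $\nu>1/2$ and $C\ge1$, one has $C^{-1}|\ell|^{-\nu}\le|\gamma_\ell|\le C|\ell|^{-\nu}$ for all $\ell\neq0$.
\end{ass}

\begin{ass}\label{ass:exp}
For some $\beta>0$ and $C\ge1$, one has $\exp(-C|\ell|^\beta)\le|\gamma_\ell|\le C\exp(-|\ell|^\beta/C)$ for all $\ell$.
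\end{ass}

Assumption \ref{ass:pol} is the setting of \cite{BGKM}, whose tail condition on $g$ forces $\nu>1/2$. It holds for a Gamma density with shape parameter $\nu$. Assumption \ref{ass:exp} covers Gaussian and Cauchy shifts. Below, $c$ and $C$ are positive constants that may depend on the fixed parameters of the problem, but not on $n$, $\lambda$ or the resolution level.

\subsection{Besov balls and filters}

Let $\psi$ be a smooth even function, nonincreasing on $\R_+$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\psi_0=\psi$ and $\psi_j(\ell)=\psi(2^{-j}\ell)-\psi(2^{1-j}\ell)$ for $j\ge1$. The blocks of $\lambda$ and its Besov norm are
$$
\lambda_j=\sum_\ell\psi_j(\ell)c_\ell(\lambda)e_\ell,\qquad\|\lambda\|_{\sigma,p}=\Big\|\big(2^{j(\sigma+1/p)}\|\lambda_j\|_p\big)_{j\ge0}\Big\|_{\ell^q},
$$
and $\Lambda_p^\sigma=\{\lambda\ge0:\|\lambda\|_{\sigma,p}\le A\}$. This norm is equivalent to the one defined by Meyer wavelets. Since $A$ is arbitrary, the choice does not affect the results.

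At level $j$ we write $K=2^j$, and we let $V_j$ be the space of real trigonometric polynomials of degree at most $2K$. It contains $\lambda_j$. On $V_j$ we use the norms $|f|_u=K^{1/u}\|f\|_u$ associated with the measure $K\,dt$. By Bernstein's inequality $\|f'\|_\infty\le4\pi K\|f\|_\infty$, one has $|f|\ge\|f\|_\infty/2$ on an interval of length $1/(4\pi K)$. It follows that
\begin{equation}\label{eq:nik}
|f|_{u'}\le8\pi|f|_u\qquad\text{for }f\in V_j\text{ and }1\le u\le u'\le\infty ,
\end{equation}
and that $\|f\|_\infty$ is at most twice the maximum of $|f|$ on a regular grid of $13K$ points.

Fix $\sigma_0>0$, and put $B=8\pi A$ and $B_1=B/(1-2^{-\sigma_0})$. For every $\sigma\ge\sigma_0$ and all $p,q$, an intensity $\lambda\in\Lambda_p^\sigma$ satisfies
\begin{equation}\label{eq:apriori}
|\lambda_j|_p\le A2^{-j\sigma},\qquad\|\lambda_j\|_\infty\le B2^{-j\sigma_0},\qquad0\le\lambda\le B_1 .
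\end{equation}
A \emph{filter} at level $j$ is a complex sequence $\phi=(\phi_\ell)_{|\ell|\le2K}$ with $\phi_{-\ell}=\bar\phi_\ell$. It acts on $V_j$ by $\phi f=\sum_\ell\phi_\ell c_\ell(f)e_\ell$. We put $\|\phi\|^2=K^{-1}\sum_\ell|\phi_\ell|^2$.

\subsection{Deviation of a filtered block}

Let $n\ge3$, and let $J_n$ be the largest integer with $2^{J_n}\le\sqrt n$. An unbiased estimator of $\phi\lambda_j$ is
$$
\hat\lambda_j^\phi=\sum_{|\ell|\le2K}\phi_\ell\,\psi_j(\ell)\,\gamma_\ell^{-1}y_\ell\,e_\ell .
$$

\begin{proposition}\label{prop:dev}
There is a constant $C_1=C_1(B_1,\alpha)$ such that, with
$$
\kappa_j=C_1\sqrt{\frac{2^j\log n}{n}}\ \max_{|\ell|\le2^{j+1}}|\gamma_\ell|^{-1},
$$
one has $\PP_\lambda(\|\hat\lambda_j^\phi-\phi\lambda_j\|_\infty>\kappa_j\|\phi\|)\le\alpha/(3n)$ for all $j\le J_n$, all non-random filters $\phi$ and all $0\le\lambda\le B_1$.
\end{proposition}

\begin{proof}
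Let $\Phi=\sum_\ell\phi_\ell\psi_j(\ell)\gamma_\ell^{-1}e_\ell$, so that $\hat\lambda_j^\phi(t)=n^{-1}\sum_i\int\Phi(t-u)\,dN^i(u)$. One has $\|\Phi\|_2\le\sqrt K\|\phi\|\max_{|\ell|\le 2K}|\gamma_\ell|^{-1}$ and $\|\Phi\|_\infty\le\sqrt{5K}\|\Phi\|_2$.

Fix $t$ and $x>0$. Given the shifts, $\sum_iN^i$ is a Poisson process with intensity at most $nB_1$. By Bernstein's inequality for Poisson integrals \cite[Proposition 7]{RB}, $\hat\lambda^\phi_j(t)$ is within $\|\Phi\|_2\sqrt{2B_1x/n}+\|\Phi\|_\infty x/(3n)$ of its conditional mean, except with probability $2e^{-x}$. This conditional mean is an average of $n$ i.i.d.\ variables bounded by $B_1\|\Phi\|_2$. By Hoeffding's inequality it is within $B_1\|\Phi\|_2\sqrt{2x/n}$ of $(\phi\lambda_j)(t)$, except with probability $2e^{-x}$. Take $x=\log(156n^{3/2}/\alpha)$ and a union bound over the grid of $13K$ points. Since $K\le\sqrt n$, the result follows.
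\end{proof}

\section{Adaptive confidence bands in Besov spaces}\label{sec:up}

We split the trajectories into two halves. The first half is used to choose a filter at each level and to bound its bias. The second is used to compute the filtered blocks. To lighten the notation we suppose that each half has size $n$, which only changes constants.

\subsection{Translation invariant moments}

In this section $j\le J_n$, and $m$ is an even integer with $2\le m\le2+\log n$. Let $\cD_j$ be the set of filters $\delta$ whose entries have modulus at most $1$ and have real and imaginary parts in $n^{-1}\Z$. It has at most $(2n+1)^{5K}$ elements. For $f\in V_j$ and $\delta\in\cD_j$, define
$$
Q_m(f,\delta)=K\int_0^1(\delta f)^m=|\delta f|_m^m,\qquad Q'_m(f,\delta)=K\int_0^1f\,(\delta f)^{m-1}.
$$
These quantities do not change when $f$ is translated or replaced by $-f$. By Lemma \ref{lem:U} below, each trajectory provides unbiased estimators of $Q_m(\lambda_j,\delta)$ and $Q'_m(\lambda_j,\delta)$ with second moment at most $nv_{j,m}^2$, where
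\begin{equation}\label{eq:v}
v_{j,m}^2=\big(5B_1(B_1+m)\big)^m\,\frac{2^{j(m+1)}}{n}.
\end{equation}
The density $g$ does not appear in \eqref{eq:v}. We combine the trajectories in two ways.

First, let $\bar Q_{j,m}$ be the average of the $n$ estimators of $|\lambda_j|_m^m$, which corresponds to $\delta\equiv1$. Let $j_*$ be the largest integer with $2^{j_*}\le n^{1/(4\sigma_0+3)}$, and put $z_{j,m}=\sqrt{3/\alpha}\;m\,(1+|j-j_*|)$. Since $\sum_{j,m}z_{j,m}^{-2}\le\alpha/3$, Chebyshev's inequality shows that, with probability at least $1-\alpha/3$,
\begin{equation}\label{eq:coarse}
|f|_m^m\le|\bar Q_{j,m}|+z_{j,m}v_{j,m}\quad\text{for all }m
\end{equation}
holds with $f=\lambda_j$ at every level $j$.

Second, recall the following fact. From $n$ i.i.d.\ variables with second moment at most $V$, and for any $x\ge1$, one can estimate the mean within $C\sqrt{Vx/n}$ with probability at least $1-e^{-x}$, where $C$ is absolute. One takes the median of the means of $\lceil8x\rceil$ blocks if $n\ge\lceil8x\rceil$ (see \cite{LM}), and $0$ otherwise. Take for $x$ a large multiple of $2^j\log n$ and apply a union bound. This gives statistics $\hat Q_{j,m}(\delta)$, $\hat Q'_{j,m}(\delta)$ and tolerances $\eta_{j,m}=C(\alpha)\,v_{j,m}\sqrt{2^j\log n}$ such that, on an event $\Omega$ of probability at least $1-\alpha/(3n)$,
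\begin{equation}\label{eq:fine}
|Q_m(f,\delta)-\hat Q_{j,m}(\delta)|\le\eta_{j,m},\qquad|Q'_m(f,\delta)-\hat Q'_{j,m}(\delta)|\le\eta_{j,m}\quad\text{for all }m\text{ and }\delta\in\cD_j
\end{equation}
holds with $f=\lambda_j$ at every level $j$.

\subsection{The confidence band}

Let $\cF_j$ be the set of $f\in V_j$ that satisfy $\|f\|_\infty\le B2^{-j\sigma_0}$, \eqref{eq:coarse} and \eqref{eq:fine}. Let $\hat\phi_j$ be a measurable minimizer in the convex problem
\begin{equation}\label{eq:rj}
\hat r_j=\min_\phi\Big\{\kappa_j\|\phi\|+\sup_{f\in\cF_j}\|f-\phi f\|_\infty\Big\},
\end{equation}
where an empty supremum is $0$. For $j>J_n$ put $\hat r_j=B2^{-j\sigma_0}$. With the $y_\ell$ computed from the second half of the sample, the band is
\begin{equation}\label{eq:band}
\hat\lambda=\sum_{j\le J_n}\hat\lambda_j^{\hat\phi_j},\qquad\hat R=\sum_{j\ge0}\hat r_j .
\end{equation}

\begin{theo}\label{th:up}
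The band \eqref{eq:band} is honest over $\Lambda_p^{\sigma_0}$ for all $p,q$ and $n\geq 3$. Let $\sigma\ge\sigma_0$. Under Assumption \ref{ass:pol},
$$
\sup_{\lambda\in\Lambda_p^\sigma}\E_\lambda\hat R=\opO(\rho_n(\sigma))
$$
in each of the following cases, where $d=2\sigma+2\nu+1$:
\begin{enumerate}
\item[(i)] $\sigma=\sigma_0$;
\item[(ii)] $p\le2$ and $4\sigma+3\sigma/\sigma_0\le d$;
\item[(iii)] $4h\sigma+(2h+1)\sigma/\sigma_0<d$ and $p\le2h$, for some integer $h\ge2$;
\item[(iv)] $(4h\sigma+2h+2)\sigma/\sigma_0<d$ and $2h<p<p_h$, for some integer $h\ge2$.
\end{enumerate}
For $p\le2$ the supremum is $\opO(\rho_n(\sigma)+n^{-\sigma_0/(4\sigma_0+3)})$ without any further condition. Under Assumption \ref{ass:exp} and for $p=\infty$, it is $\opO((\log n)^{-\sigma/\beta})$ for every $\sigma\ge\sigma_0$.
\end{theo}

The band depends on $g$, $A$, $\sigma_0$ and $\alpha$, but not on $\sigma$, $p$ or $q$. It thus attains all these rates simultaneously. For example, if $p=2$, $\nu=6$ and $\sigma_0=1$, it has the optimal radius for every $\sigma\in[1,13/5]$, and Section \ref{sec:low} shows that no honest band can adapt to a larger $\sigma$. The exponentially many constraints \eqref{eq:fine} are needed only in case (iv). In the other cases the proof uses only the filters $\phi\equiv0$ and $\phi\equiv1$, so it suffices to keep or discard each block.

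\subsection{Proof of the upper bound}

The proof relies on two lemmas, which are stated and proved in Section \ref{sec:tech}.

\subsubsection{Proof of Theorem \ref{th:up}}

\noindent\underline{Honesty}: by \eqref{eq:apriori}, with probability at least $1-2\alpha/3$ one has $\lambda_j\in\cF_j$ for all $j\le J_n$. Apply Proposition \ref{prop:dev} conditionally on the first half of the sample. There are at most $n$ levels. Hence, with probability at least $1-\alpha$, for all $j\le J_n$,
$$
\|\hat\lambda_j^{\hat\phi_j}-\lambda_j\|_\infty\le\kappa_j\|\hat\phi_j\|+\|\lambda_j-\hat\phi_j\lambda_j\|_\infty\le\hat r_j .
$$
For $j>J_n$ one has $\|\lambda_j\|_\infty\le\hat r_j$. Summing over $j$ proves honesty.

\medskip
\noindent\underline{Three bounds on $\hat r_j$}: the filters $\phi\equiv1$ and $\phi\equiv0$ give
\begin{equation}\label{eq:U12}
\hat r_j\le\sqrt5\,\kappa_j\quad(j\le J_n),\qquad\hat r_j\le B2^{-j\sigma_0}\quad(j\ge0).
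\end{equation}
By \eqref{eq:nik} and \eqref{eq:coarse}, the filter $\phi\equiv0$ also gives $\hat r_j\le8\pi(|\bar Q_{j,m}|+z_{j,m}v_{j,m})^{1/m}$ for $j\le J_n$. Since $\E|\bar Q_{j,m}|\le|\lambda_j|_m^m+v_{j,m}$, Jensen's inequality yields
\begin{equation}\label{eq:U3}
\E\hat r_j\le C|\lambda_j|_m+C\sqrt m\,(1+|j-j_*|)\Big(\frac{2^{j(m+1)}}{n}\Big)^{1/(2m)},
\end{equation}
with $C$ independent of $m$.

Under Assumption \ref{ass:pol}, put $K_n=(n/\log n)^{1/d}$ and $K'_n=K_n^{\sigma/\sigma_0}$, so that $\rho_n:=\rho_n(\sigma)=K_n^{-\sigma}$ and $K_n\le\sqrt n$. One has $\kappa_j\le C\rho_n(2^j/K_n)^{\nu+1/2}$. By \eqref{eq:U12}, the levels with $2^j\le K_n$ and those with $2^j>K'_n$ contribute $\opO(\rho_n)$ to $\hat R$. This proves (i). There remain the intermediate levels $K_n<2^j\le K'_n$. In cases (iii) and (iv) one has $K'_n\le\sqrt n$, so these levels satisfy $j\le J_n$.

\medskip
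\noindent\underline{Case $p\le2$}: by \eqref{eq:nik} and \eqref{eq:apriori}, $|\lambda_j|_2\le B2^{-j\sigma}$. Use \eqref{eq:U3} with $m=2$ for the intermediate levels $j\le j_*$, and \eqref{eq:U12} for $j>j_*$. Their total contribution is at most
$$
C\rho_n+C\sum_{j\le j_*}(1+j_*-j)\big(2^{3j}/n\big)^{1/4}+C2^{-j_*\sigma_0}\le C\rho_n+Cn^{-\sigma_0/(4\sigma_0+3)} .
$$
This is the general bound for $p\le2$, and it implies (ii).

\medskip
\noindent\underline{Case (iii)}: take $m=2h\ge p$, so that $|\lambda_j|_m\le B2^{-j\sigma}$. By assumption, $(K'_n)^{m+1}/n\le K_n^{-2m\sigma-\varepsilon}$ for some $\varepsilon>0$. By \eqref{eq:U3}, the intermediate levels contribute at most $C\rho_n+C\rho_nK_n^{-\varepsilon/(2m)}\log n=\opO(\rho_n)$.

\medskip
\noindent\underline{Case (iv)}: take $m=2h$. Since $\hat R\le B_1$, the complement of $\Omega$ contributes $\opO(1/n)$ to $\E\hat R$. Work on $\Omega$ and fix an intermediate level $j$. We apply Lemma \ref{lem:key} with
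$$
b_j=A2^{-j\sigma},\qquad f_0=\lambda_j/b_j,\qquad Y=8\pi2^{j(\sigma-\sigma_0)},\qquad T=(2^j/K_n)^{d/2}.
$$
Let $f\in\cF_j/b_j$. Then $\|f\|_\infty\le Y$. By \eqref{eq:fine}, for $k\in\{2,m\}$ the moments of order $k$ of $f$ and $f_0$ differ by at most $2\eta_{j,k}/b_j^k$, and
$$
(\eta_{j,m}/b_j^m)^2\le C2^{j(2m\sigma+m+2)}K_n^{-d},\qquad(Y^2\eta_{j,2}/b_j^2)^2\le C2^{j(8\sigma+4)}K_n^{-d}.
$$
As $8\sigma+4\le2m\sigma+m+2<d\sigma_0/\sigma$, both quantities tend to $0$ uniformly over $2^j\le K'_n$. For the same reason $Y^22^{j/2}\le n$ for large $n$. Thus, for large $n$, $\cF_j/b_j$ is contained in the set $\cG$ of the lemma. Since $\kappa_j\le Cb_jT$, the lemma and \eqref{eq:rj} give
$$
\hat r_j\le Cb_jT^\vartheta\le C\rho_n\,(2^j/K_n)^{\vartheta d/2-\sigma},\qquad\vartheta=\frac{1/(2h)-1/p}{1/2-1/p}.
$$
The exponent $\vartheta d/2-\sigma$ has the sign of
\begin{equation}\label{eq:zeta}
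\zeta:=\frac1{2h}-\frac1p-\frac\sigma d\Big(1-\frac2p\Big)=\frac{2\nu+1}{d}\Big(\frac1{p_h}-\frac1p\Big).
\end{equation}
It is negative for $p<p_h$, so the sum over $j$ is $\opO(\rho_n)$.

\medskip
\noindent\underline{Assumption \ref{ass:exp}}: now put $K_n=c(\log n)^{1/\beta}$, with $c$ so small that $\kappa_j\le n^{-1/4}$ for $2^j\le K_n$ and large $n$. By \eqref{eq:U12}, the levels outside $K_n<2^j\le K_n^{\sigma/\sigma_0}$ contribute $\opO(K_n^{-\sigma})$. For the others, use \eqref{eq:U3} with $m=2j=\opO(\log\log n)$. Since $p=\infty$, one has $|\lambda_j|_m\le\sqrt2A2^{-j\sigma}$. The second term in \eqref{eq:U3} is at most $(\log n)^C\exp(-c\log n/\log\log n)$, which is smaller than any negative power of $\log n$. Hence $\E\hat R=\opO(K_n^{-\sigma})$. \hfill$\square$

\subsubsection{Technical results}\label{sec:tech}

\begin{lemma}\label{lem:U}
Let $0\le\lambda\le B_1$ and $\delta^1,\dots,\delta^m\in\cD_j$. Put $k_i=\sum_\ell\delta^i_\ell\psi_j(\ell)e_\ell$ and
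$$
H(t_1,\dots,t_m)=K\int_0^1\prod_{i=1}^mk_i(x-t_i)\,dx .
$$
Let $U$ be the sum of $H$ over all ordered $m$-tuples of distinct points of $N^1$. Then $\E U=K\int_0^1\prod_i(\delta^i\lambda_j)$ and $\E U^2\le nv_{j,m}^2$.
\end{lemma}

\begin{proof}
Condition on $\tau_1$, and let $\mu(dt)=\lambda(t-\tau_1)dt$. The factorial moment measures of a Poisson process are the powers of its intensity measure. Hence
$$
\E[U\mid\tau_1]=\int H\,d\mu^{\otimes m}=K\int_0^1\prod_i(\delta^i\lambda_j)(x-\tau_1)\,dx ,
$$
which does not depend on $\tau_1$. The Fourier coefficients of $H$ are bounded by $K$. They vanish unless $\ell_1+\dots+\ell_m=0$ and all $|\ell_i|\le2K$. So $\|H\|_2^2\le K^2(5K)^{m-1}$. Symmetrizing $H$ does not change $U$ and does not increase $\|H\|_2$. For symmetric $H$, sorting pairs of tuples by their number $k$ of common points gives
$$
\E[U^2\mid\tau_1]=\sum_{k=0}^m\binom mk^2k!\int\Big(\int H\,d\mu^{\otimes(m-k)}\Big)^2d\mu^{\otimes k}\le\sum_{k=0}^m\binom mkm^kB_1^{2m-k}\|H\|_2^2 .
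$$
The last sum equals $(B_1^2+mB_1)^m\|H\|_2^2$.
\end{proof}

When $p>m$, a bound on $|f_0|_p$ gives no bound on $|f_0|_m$ that is uniform in $j$, so \eqref{eq:coarse} is no longer sufficient. The next lemma shows that the functions which share the filtered moments of $f_0$ are still well approximated through one common filter of small norm. Its last step is the classical duality between moduli of continuity and linear estimators \cite{Donoho}.

\begin{lemma}\label{lem:key}
Let $m\ge4$ be even, $p>m$ and $\vartheta=(1/m-1/p)/(1/2-1/p)$. Let $f_0\in V_j$ with $|f_0|_p\le1$, and let $Y\ge1$ with $Y^2\sqrt K\le n$. Let $\cG$ be the set of $f\in V_j$ such that $\|f\|_\infty\le Y$ and, for all $\delta\in\cD_j$,
\begin{gather*}
|Q_2(f,\delta)-Q_2(f_0,\delta)|\le Y^{-2},\\
|Q_m(f,\delta)-Q_m(f_0,\delta)|\le1,\qquad|Q'_m(f,\delta)-Q'_m(f_0,\delta)|\le1 .
\end{gather*}
Then for every $T\ge1$ there is a filter $\phi$ such that
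$$
T\|\phi\|+\sup_{f\in\cG}\|f-\phi f\|_\infty\le CT^\vartheta ,
$$
where $C$ depends only on $m$.
\end{lemma}

\begin{proof}
We may assume that $\cG$ is not empty. Its convex hull $\cC$ is compact, symmetric and translation invariant.

\medskip
\noindent\underline{Step 1}: we show that for all $w\in\cC$ and $f\in\cG$ there is $\delta\in\cD_j$ with
\begin{equation}\label{eq:step1}
|w-\delta f|_2\le3/Y .
\end{equation}
Suppose first that $w\in\cG$. Apply the constraint on $Q_2$ to $w$ and to $f$, with the filter equal to the indicator of $\{\ell:|c_\ell(w)|>|c_\ell(f)|\}$. This gives
$$
K\sum_\ell\big(|c_\ell(w)|-|c_\ell(f)|\big)_+^2\le K\sum_\ell\big(|c_\ell(w)|^2-|c_\ell(f)|^2\big)_+\le2Y^{-2}.
$$
The leftmost term is convex in $w$, so it is at most $2Y^{-2}$ for all $w\in\cC$. Choose $|\delta_\ell|\le1$ so that $\delta_\ell c_\ell(f)$ is the projection of $c_\ell(w)$ on the disc of radius $|c_\ell(f)|$. Then $|w-\delta f|_2\le\sqrt2/Y$. Rounding the real and imaginary parts of $\delta_\ell$ towards zero puts $\delta$ in $\cD_j$. The cost is at most $\sqrt2|f|_2/n\le\sqrt{2K}\,Y/n\le\sqrt2/Y$. This proves \eqref{eq:step1}.

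\medskip
\noindent\underline{Step 2}: we show that
\begin{equation}\label{eq:modulus}
\|w\|_\infty\le C_2T^\vartheta\quad\text{for all }w\in\cC\text{ with }|w|_2\le T .
\end{equation}
Fix such a $w$ and put $X=1+|w|_m$. Let $f\in\cG$, let $\delta$ be given by Step 1, and write $\tilde f=\delta f$ and $\tilde f_0=\delta f_0$. By \eqref{eq:step1} and \eqref{eq:nik}, $|\tilde f|_2\le CT$ and $|\tilde f|_m\le CX$. The constraints on $Q_2$ and $Q_m$ transfer these bounds to $\tilde f_0$:
$$
|\tilde f_0|_2\le CT,\qquad|\tilde f_0|_m\le CX .
$$
Let $\xi=(1/m-1/p)/(1/2-1/m)$. Then $0<\xi\le1$, $\xi/(1+\xi)=\vartheta$, and
$$
\frac1p+\frac\xi2+\frac{m-1-\xi}{m}=1 .
$$
The constraint on $Q'_m$ and H\"older's inequality give
$$
K\int f\tilde f^{\,m-1}\le1+K\int f_0\tilde f_0^{\,m-1}\le1+|f_0|_p\,|\tilde f_0|_2^\xi\,|\tilde f_0|_m^{m-1-\xi}\le CT^\xi X^{m-1-\xi}.
$$
By the Cauchy--Schwarz inequality, \eqref{eq:step1}, and \eqref{eq:nik} with $2m-4\ge m$,
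$$
K\int|f|\,|w^{m-1}-\tilde f^{\,m-1}|\le mY|w-\tilde f|_2\big(|w|_{2m-4}^{m-2}+|\tilde f|_{2m-4}^{m-2}\big)\le CX^{m-2}.
$$
Since $\xi\le1$ and $X,T\ge1$, we obtain $K\int fw^{m-1}\le CT^\xi X^{m-1-\xi}$ for all $f\in\cG$. The left side is linear in $f$, so the bound extends to $f\in\cC$, and in particular to $f=w$. Hence $X^m\le CT^\xi X^{m-1-\xi}$, that is $X\le CT^\vartheta$. Now \eqref{eq:modulus} follows from \eqref{eq:nik}.

\medskip
\noindent\underline{Step 3}: put $r=C_2T^\vartheta$. Since $\cC$ is convex and contains $0$, \eqref{eq:modulus} implies by scaling that $w(0)\le r+r|w|_2/T$ on $\cC$. The maximum of $(\phi w)(0)=\sum_\ell\phi_\ell c_\ell(w)$ over $\|\phi\|\le r/T$ equals $r|w|_2/T$. Therefore
$$
\max_{w\in\cC}\ \min_{\|\phi\|\le r/T}\ \big\{w(0)-(\phi w)(0)\big\}\le r .
$$
The function in braces is affine in each variable, and both sets are convex and compact. By the minimax theorem, there is one filter with $\|\phi\|\le r/T$ such that $w(0)-(\phi w)(0)\le r$ for all $w\in\cC$. Symmetry and translation invariance give $\|w-\phi w\|_\infty\le r$ on $\cC$.
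\end{proof}

\section{Lower bounds on the minimax radius}\label{sec:low}

\subsection{Main result}

\begin{theo}\label{th:low}
Let $0<\sigma_0\le\sigma$. Under Assumption \ref{ass:pol}, the following hold for some $c>0$ and all large $n$.
\begin{enumerate}
\item[(i)] $\cR_n(\sigma_0,\sigma)\ge\cR_n(\sigma,\sigma)\ge c\,\rho_n(\sigma)$.
\item[(ii)] $\cR_n(\sigma_0,\sigma)\ge c\min\big(n^{-\sigma_0/(2\sigma_0+2\nu+1)},\,n^{-\sigma_0/(4\sigma_0+3)}\big)$.
\item[(iii)] Let $\sigma_0<\sigma$. Suppose that $\nu_h\le\nu<\nu_{h+1}$ and $p>p_h$ for some $h\ge1$, or that $\nu=\nu_2$ and $p>2$. Then $\cR_n(\sigma_0,\sigma)\ge n^c\rho_n(\sigma)$.
\item[(iv)] A band that is honest over $\Lambda_p^{\sigma_0}$ and depends only on $\sum_iN^i$ has expected radius at least $c\,n^{-\sigma_0/(2\sigma_0+2\nu+1)}$ at the constant intensity $A/2$.
\end{enumerate}
Under Assumption \ref{ass:exp} and for $p=\infty$, one has $\cR_n(\sigma,\sigma)\ge c(\log n)^{-\sigma/\beta}$ for large $n$.
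\end{theo}

Together with Theorem \ref{th:up}, this gives the answer to our question.

\begin{coro}\label{cor}
Under Assumption \ref{ass:pol}, \eqref{eq:rho} holds for all $\sigma,p,q$. Moreover:
\begin{enumerate}
\item[(a)] For $1\le p\le2$ and $\sigma_0<\sigma$, one can adapt from $\sigma_0$ to $\sigma$ if and only if
$$
\frac{2\nu+1}{\sigma}\ge2+\frac3{\sigma_0}.
$$
Thus adaptation to $\sigma$ is possible if and only if $\nu>\sigma+1$. Whenever $\nu\ge\sigma_0+1$, one has $\cR_n(\sigma_0,\sigma)\asymp\rho_n(\sigma)+n^{-\sigma_0/(4\sigma_0+3)}$.
\item[(b)] For $2<p\le4$, adaptation to $\sigma$ is possible if and only if $\nu>3\sigma+2$.
\item[(c)] For $4<p\le\infty$, it is impossible if $\nu\le\nu_2$. If $\nu_h\le\nu<\nu_{h+1}$ with $h\ge2$, it is impossible for $p>p_h$. It is possible for $p\le2h$ if $\nu>\nu_h$, and for all $p<p_h$ if $\nu>\nu_h+1/2$. In particular it is never possible for $p=\infty$.
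\end{enumerate}
Under Assumption \ref{ass:exp} and for $p=\infty$, one has $\cR_n(\sigma_0,\sigma)\asymp(\log n)^{-\sigma/\beta}$ for all $0<\sigma_0\le\sigma$.
\end{coro}

\begin{proof}
The inequality $\nu>\nu_h$ is equivalent to $4h\sigma+2h+1<d$, and $\nu>\nu_h+1/2$ is equivalent to $4h\sigma+2h+2<d$. The positive statements therefore follow from Theorem \ref{th:up}, with $\sigma_0$ close to $\sigma$ in (b) and (c). The inequality displayed in (a) is equivalent to $\sigma_0/(4\sigma_0+3)\ge\sigma/d$. When it fails, Theorem \ref{th:low}(ii) rules out adaptation from $\sigma_0$ to $\sigma$, whatever $p$ is. It fails for every $\sigma_0<\sigma$ when $\nu\le\nu_1$. The other impossibility statements follow from Theorem \ref{th:low}(iii), since $p_1=2$. The exact orders follow by comparing the two theorems.
\end{proof}

The cases that we leave undecided all have $4<p\le p_h$ and $\nu_h\le\nu<\nu_{h+1}$ for some $h\ge2$, with either $p=p_h$ or $\nu\le\nu_h+1/2$. The loss of $1/2$ comes from the union bound over $\cD_j$ in \eqref{eq:fine}. We do not know whether it is necessary.

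\subsection{Some properties of the likelihood}

Put $a=A/2$. We use intensities $\lambda=a(1+f)$ with $\int_0^1f=0$ and $\|f\|_\infty\le1/2$. Such an intensity belongs to $\Lambda_p^\sigma$ as soon as $\|f\|_{\sigma,p}\le1$. Let $P_f$ be the corresponding law of one trajectory. The next lemma is a Poisson analogue of the bounds by moment tensors in \cite{BRW}.

\begin{lemma}\label{lem:chi}
For two such functions $f,f'$, one has $\chi^2(P_f,P_{f'})\le e^a\sum_{k\ge1}(2a)^kD_k/k!$, where
$$
D_k=\sum_{\ell_1,\dots,\ell_k}|\gamma_{\ell_1+\dots+\ell_k}|^2\,\Big|\prod_{i=1}^kc_{\ell_i}(f)-\prod_{i=1}^kc_{\ell_i}(f')\Big|^2 .
$$
\end{lemma}

\begin{proof}
Under both laws the number of points is Poisson with mean $a$. Given that it equals $m$, the randomly ordered points have density
$$
q_f(t)=\int\prod_{i=1}^m\big(1+f(t_i-\tau)\big)g(\tau)\,d\tau\ge2^{-m}.
$$
Expand the product over the subsets of $\{1,\dots,m\}$. Since $f$ and $f'$ have mean zero, distinct subsets give orthogonal terms in $q_f-q_{f'}$. By Parseval's identity, the term of a subset of size $k$ has squared norm $D_k$. Hence
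$$
\chi^2(P_f,P_{f'})\le\sum_{m\ge1}e^{-a}\frac{a^m}{m!}\,2^m\sum_{k=1}^m\binom mkD_k ,
$$
and exchanging the sums gives the result.
\end{proof}

\begin{lemma}\label{lem:two}
If $\|f\|_{\sigma_0,p}\le1$, $\|f'\|_{\sigma,p}\le1$ and $n\chi^2(P_f,P_{f'})\le(1-2\alpha)^2/2$, then
$$
\cR_n(\sigma_0,\sigma)\ge\tfrac14(1-2\alpha)\,a\,\|f-f'\|_\infty .
$$
\end{lemma}

\begin{proof}
This is Low's argument. The Kullback--Leibler divergence between the laws of the two samples is at most $n\chi^2(P_f,P_{f'})$. By Pinsker's inequality, their total variation distance is at most $(1-2\alpha)/2$. Under $P_{f'}^{\otimes n}$, an honest band therefore contains both intensities with probability at least $(1-2\alpha)/2$. On this event $2\hat R\ge a\|f-f'\|_\infty$.
\end{proof}

\subsection{Test functions}

Let $F_L=\sum_{|r|<L}(1-|r|/L)e_r$ be the Fej\'er kernel, so that $L^{-1}F_L(t)=(\sin\pi Lt)^2/(L\sin\pi t)^2$. Fix an integer $h\ge0$ and put $G=8h+4$. Let $L,W,M\ge1$ be integers, and let $b>0$ with $bM\le1/2$. In this section,
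$$
K=G^2LW,\qquad\cE=b^2M/L .
$$
Let $\omega=(\omega_u)_{0\le u<W}$ be a complex vector with $|\omega_u|\le1$ and at most $M$ nonzero entries. Define
$$
\Pi_\omega=\sum_u\omega_ue_u,\qquad f_\omega(t)=b\,L^{-1}F_L(t)\,\mathrm{Re}\big[e_K(t)\,\Pi_\omega(GLt)\big].
$$
Then $\int_0^1f_\omega=0$ and $\|f_\omega\|_\infty\le1/2$. The spectrum of $f_\omega$ consists of disjoint clusters $\pm(K+GLu)+r$ with $|r|<L$. We say that $\omega$ and $\omega'$ \emph{agree to order $h$} if
$$
\prod_{i=1}^k\omega_{u_i}\bar\omega_{u'_i}=\prod_{i=1}^k\omega'_{u_i}\bar\omega'_{u'_i}\quad\text{whenever }1\le k\le h\text{ and }\sum_{i=1}^ku_i=\sum_{i=1}^ku'_i .
$$
This condition is empty for $h=0$.

\begin{lemma}\label{lem:test}
For every $\sigma>0$,
\begin{equation}\label{eq:norm}
\|f_\omega\|_{\sigma,p}\le Cb\,K^\sigma W^{1/p}\|\Pi_\omega\|_p .
\end{equation}
Under Assumption \ref{ass:pol}, if $\omega$ and $\omega'$ agree to order $h$, then
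\begin{equation}\label{eq:chi}
\chi^2(P_{f_\omega},P_{f_{\omega'}})\le C\,\cE K^{-2\nu}\big(1+\cE W^{2\nu}\big)+C\,\frac{\cE^{2h+2}}{ML}.
\end{equation}
The constants may depend on $h$, but not on $L,W,M,b,\omega,\omega'$.
\end{lemma}

\begin{proof}
Split the circle into $GL$ intervals $I$ of equal length. On each of them, $\Pi_\omega(GL\,\cdot)$ runs through one period. The bound $L^{-1}F_L(t)\le\min(1,(2Lt)^{-2})$ for $|t|\le1/2$ gives $\sum_I\sup_IL^{-1}F_L\le C$. Hence $\|f_\omega\|_p\le CbL^{-1/p}\|\Pi_\omega\|_p$. The spectrum of $f_\omega$ lies in $K/2\le|\ell|\le2K$, so it meets a bounded number of blocks. The operators defining the blocks are uniformly bounded on $L^p$. This proves \eqref{eq:norm}.

The Fourier coefficients of $f_\omega$ and $f_{\omega'}$ satisfy $\sum_\ell|c_\ell|^2\le\cE\le1$ and $\max_\ell|c_\ell|^2\le\cE/(ML)$. In particular, $D_1\le C\cE K^{-2\nu}$.

Let $2\le k\le2h+1=G/4$. A sum of $k$ frequencies from the clusters has the form $GLZ+\sum_ir_i$, where $|\sum_ir_i|\le GL/4$ and
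$$
Z=GW\sum_i\varsigma_i+\sum_i\varsigma_iu_i,\qquad\varsigma_i\in\{-1,1\}.
$$
Suppose that $Z=0$. Since $|\sum_i\varsigma_iu_i|<GW$, both sums in $Z$ vanish. Then $k$ is even, $k/2\le h$, and the two products in $D_k$ are equal because $\omega$ and $\omega'$ agree to order $h$. If $Z\neq0$, the sum of the frequencies has modulus at least $L$. Therefore $D_k\le CL^{-2\nu}\cE^k\le C\cE^2W^{2\nu}K^{-2\nu}$.

Finally let $k\ge2h+2$. For a fixed value of $\ell_1+\dots+\ell_k$, the sum of $\prod_i|c_{\ell_i}|^2$ is at most $\cE^{k-1}\max_\ell|c_\ell|^2$. Since $\nu>1/2$, the series $\sum_\ell|\gamma_\ell|^2$ converges. Thus $D_k\le C\cE^{2h+2}/(ML)$ with $C$ independent of $k$. Lemma \ref{lem:chi} now gives \eqref{eq:chi}.
\end{proof}

\subsection{Quantitative settings and proof of Theorem \ref{th:low}}

In each construction, $c_0>0$ is a small constant and $n$ is large.

\medskip
\noindent\underline{Proof of (i)}: the first inequality holds because $\Lambda_p^\sigma\subset\Lambda_p^{\sigma_0}$. For the second, choose $h$ with $(2\sigma+1)(2h+2)>d$, and let $K_n=(n/\log n)^{1/d}$. Take an even integer $W=M\asymp K_n^{1/(2\nu)}$, and $L=\lceil K_n/W\rceil$. Since $2\nu>1$, one has $K\asymp K_n$. Put $b=c_0K^{-\sigma}/W$, so that $\cE=c_0^2G^2K^{-2\sigma-1}$. For $y=0,\dots,W/2-1$, let
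$$
\omega^y_u=\big(1-|2u/W-1|\big)\,e^{-4\pi iuy/W},
$$
and write $f_y=f_{\omega^y}$. The phases are linear in $u$, so these vectors agree to every order.

One has $|\Pi_{\omega^y}(x)|=F_{W/2}(x-2y/W)$, whose $L^p$ norm is at most $W^{1-1/p}$. By \eqref{eq:norm}, $\|f_y\|_{\sigma,p}\le1$ for small $c_0$. At $t_y=2y/(GLW)$ one has $e_K(t_y)=1$ and $L^{-1}F_L(t_y)\ge1/2$. Moreover $\Pi_{\omega^y}(GLt_y)=W/2$, and $\Pi_{\omega^{y'}}(GLt_y)=0$ for $y'\neq y$. Thus
$$
\|f_y-f_{y'}\|_\infty\ge\Delta:=c_0K^{-\sigma}/4\qquad(y\neq y').
$$
Since $\cE W^{2\nu}\to0$ and $n\cE^{2h+2}\to0$, \eqref{eq:chi} gives $n\chi^2(P_{f_y},P_{f_{y'}})\le Cc_0^2\log n+o(1)$. The logarithm of the number of hypotheses is at least $c\log n$, with $c$ independent of $c_0$. For small $c_0$, Fano's inequality shows that no procedure identifies $y$ with average probability larger than $1/4$. So for every $\hat\lambda$ there is a $y$ under which $\|\hat\lambda-a(1+f_y)\|_\infty\ge a\Delta/2$ with probability at least $3/4$. An honest band then has $\hat R\ge a\Delta/2$ with probability at least $3/4-\alpha\ge1/4$. Since $\Delta\asymp\rho_n(\sigma)$, this proves (i).

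\medskip
\noindent\underline{Proof of (ii)}: take $h=0$, $W=M=1$, $\omega=1$, $\omega'=0$ and $b=c_0K^{-\sigma_0}$. Then $f_{\omega'}=0$, $f_\omega(0)=b$, $\|f_\omega\|_{\sigma_0,p}\le1$ and $\cE=16c_0^2K^{-2\sigma_0-1}$. By \eqref{eq:chi},
$$
n\chi^2(P_{f_\omega},P_0)\le Cc_0^2\,n\big(K^{-(2\sigma_0+2\nu+1)}+K^{-(4\sigma_0+3)}\big).
$$
Choose $L$ so that $K^{\min(2\sigma_0+2\nu+1,\,4\sigma_0+3)}\asymp n$, and apply Lemma \ref{lem:two}.

\medskip
\noindent\underline{Proof of (iii)}: we compare a polynomial that has a high peak with a flat one that agrees with it to order $h$. The use of sets with distinct sums to control even moments of trigonometric polynomials is classical, see \cite{Rudin}.

Let $\varepsilon>0$ be small, let $M$ be a prime in $[n^\varepsilon,2n^\varepsilon]$, and let $W=M^h$. By the theorem of Bose and Chowla \cite{BC}, there is a set $S\subset\{0,\dots,W-1\}$ of $M$ integers such that two sums of $h$ elements of $S$, with repetitions allowed, are equal only if they have the same terms. For $h=1$ this is trivial. By adding a fixed element of $S$ to both sums, one sees that the same holds for shorter sums.

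Let $\omega$ be the indicator of $S$. Let $\omega'$ vanish outside $S$ and take values $\pm1$ on $S$. Then $\omega$ and $\omega'$ agree to order $h$, for any choice of signs. By Hoeffding's inequality for random signs and a union bound over a grid of $\opO(W)$ points, the signs can be chosen so that $\|\Pi_{\omega'}\|_\infty\le C\sqrt{M\log M}$. On the other hand, $\Pi_\omega(0)=\|\Pi_\omega\|_\infty=M$.

Suppose first that $\nu_h\le\nu<\nu_{h+1}$ and $p>p_h$, which implies $p>2$. For small $\varepsilon$ we can choose $L$ so that
$$
K^d\asymp n\,W^{1-2/p},\qquad\text{and we put}\qquad b=\frac{c_0K^{-\sigma}W^{-1/p}}{\sqrt{M\log M}} .
$$
By \eqref{eq:norm}, $\|f_{\omega'}\|_{\sigma,p}\le1$ for small $c_0$. For small $\varepsilon$ one also has $\|f_\omega\|_{\sigma_0,p}\le CK^{\sigma_0-\sigma}\sqrt M\to0$ and $bM\to0$. Next,
\begin{equation}\label{eq:E}
\cE=c_0^2G^2\,\frac{K^{-2\sigma-1}W^{1-2/p}}{\log M}.
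\end{equation}
Hence $n\cE K^{-2\nu}\le C/\log M\to0$, and $\cE W^{2\nu}\to0$ for small $\varepsilon$. For the last term of \eqref{eq:chi},
$$
\frac{n\cE^{2h+2}}{ML}\le C\,n\,K^{-(2\sigma+1)(2h+2)-1}\,W^{2h+3}.
$$
The condition $\nu<\nu_{h+1}$ says exactly that $(2\sigma+1)(2h+2)+1>d$, so this also tends to $0$ for small $\varepsilon$. Lemma \ref{lem:two} therefore applies. Since $f_\omega(0)-f_{\omega'}(0)\ge bM/2$, it gives
$$
\cR_n(\sigma_0,\sigma)\ge c\,bM\ge c\,\frac{n^{-\sigma/d}\,W^\zeta}{\sqrt{\log n}},
$$
where $\zeta$ is defined in \eqref{eq:zeta}. One has $\zeta>0$ because $p>p_h$. As $W\ge n^\varepsilon$, the claim follows.

Suppose now that $\nu=\nu_2$ and $p>2$, so that $d=8\sigma+5$. Use the same construction with $h=1$, but with $K^d\asymp nW^{4(1-2/p)}$. The norms and the first term of \eqref{eq:chi} are controlled as before. Since $ML\asymp K$, \eqref{eq:E} gives $n\cE^4/(ML)\le C(\log M)^{-4}\to0$. The same lower bound follows with $\zeta$ replaced by $(1-2/p)(1/2-4\sigma/d)$, which is positive.

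\medskip
\noindent\underline{Proof of (iv)}: let $f=f_\omega$ be as in the proof of (ii), now with $K^{2\sigma_0+2\nu+1}\asymp n$. Then $n\|f\star g\|_2^2\le Cc_0^2$ and $\|f\|_2^2\le\cE\to0$. Given the shifts, the pooled process is Poisson with intensity $na(1+\bar f)$, where $\bar f=n^{-1}\sum_if(\cdot-\tau_i)$. Let $\bar f'$ be an independent copy of $\bar f$, and put $Z=\sqrt n\,\|\bar f-f\star g\|_2$. By the exponential formula for Poisson processes, the divergence $\chi^2$ between the laws of the pooled process under $f$ and under $0$ satisfies
$$
1+\chi^2=\E\exp\big(na\langle\bar f,\bar f'\rangle\big)\le\E\exp\big(na\|\bar f\|_2^2\big)\le e^{Cc_0^2}\,\E\exp(2aZ^2).
$$
One has $\E Z\le\sqrt\cE$, and changing one shift changes $Z$ by at most $2\sqrt{\cE/n}$. The bounded differences inequality gives $\PP(Z>(1+x)\sqrt\cE)\le e^{-x^2/2}$ for all $x>0$. Hence $\E\exp(2aZ^2)\to1$. For small $c_0$, the two laws are thus within total variation distance $(1-2\alpha)/2$, and we conclude as in Lemma \ref{lem:two}. With $Z=0$, the same proof applies to the deconvolution model in which one observes a Poisson process with intensity $n\,\lambda\star g$.

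\medskip
\noindent\underline{Assumption \ref{ass:exp}}: let $K=\lceil C_3(\log n)^{1/\beta}\rceil$, $f(t)=c_0K^{-\sigma}\cos(2\pi Kt)$ and $f'=-f$. Both functions satisfy $\|\cdot\|_{\sigma,\infty}\le1$. For even $k$, $D_k=0$. For odd $k$, a sum of $k$ frequencies $\pm K$ has modulus at least $K$, so $D_k\le4\sup_{|\ell|\ge K}|\gamma_\ell|^2$. This is $o(1/n)$ if $C_3$ is large. Lemmas \ref{lem:chi} and \ref{lem:two}, with $\sigma_0=\sigma$, give $\cR_n(\sigma,\sigma)\ge cK^{-\sigma}$. \hfill$\square$

\end{document}
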